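\documentclass[twoside,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[letterpaper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{\Large Universal Coresets for Fair Max-Min Diversification:\\
Polynomial, Intermediate, and Exponential Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fair max-min diversification selects $k$ items that are as far apart as possible, subject to lower and upper bounds on the number taken from each of $C$ groups. Large datasets are often reduced to a coreset first. However, the bounds are a policy decision and may be revised after the data have been reduced. We therefore ask how large a single subset must be to retain an $\alpha$ fraction of the optimum for \emph{every} choice of bounds. The known greedy coreset achieves $\alpha=\frac15$ with $Ck$ items. We prove that no larger ratio is possible with polynomial or even quasi-polynomial size, regardless of running time. Yet beating $\frac15$ does not take exponential size: for $\frac15<\alpha<\frac14$ and $k=C$, the optimal size lies between $2^{2^{\Omega(\sqrt{\log C})}}$ and $2^{O(C^{6/7}\log^2 C)}$. It becomes exponential when $\alpha>\frac13$. We also show that size $f(k)\cdot\mathrm{poly}(C)$ is achievable if and only if $\alpha\le\frac15$, and size $f(C)\cdot\mathrm{poly}(k)$ if and only if $\alpha\le\frac12$.
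\end{abstract}

\section{Introduction}

Summaries of large datasets inform decisions in search, recommendation, and hiring. A useful summary should avoid redundancy and should represent each population group adequately. The \emph{fair max-min diversification} (FMMD) problem expresses both goals. In the formulation of Wang \emph{et al.}~\cite{WMLF}, a set $V$ of $n$ items in a metric space is divided into $C$ groups. One selects $k$ items, between $l_c$ and $h_c$ of them from group $c$, so that the closest selected pair is as far apart as possible.

Their scalable algorithm, \textsf{FMMD-S}, greedily keeps at most $k$ items per group and then solves an integer program on this \emph{coreset}. Its approximation ratio is essentially $\frac15$. Group-wise greedy selection has a further useful property: it can be carried out before $l_c$ and $h_c$ are known. This matters because the bounds are not dictated by the data. An analyst may compare equal with proportional representation, change the tolerance, or round the quotas differently.

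In this paper, we call a subset a \emph{universal $\alpha$-coreset} if it contains an $\alpha$-approximate solution for every choice of bounds, and we ask how its size depends on $\alpha$. For one fixed choice the question is trivial, since an optimal solution is a coreset of size $k$. The question is how much the solutions for different choices can share. In particular, is $\frac15$ an artifact of greedy selection, which never compares items from different groups?

\subsection{Related Work}

The farthest-point greedy algorithm is a $\frac12$-approximation for unconstrained max-min diversification~\cite{Gonzalez,RRT}. Indyk \emph{et al.}~\cite{IMMM} used it to build composable coresets. Moumoulidou \emph{et al.}~\cite{MMM} introduced the fair problem and obtained the ratio $\frac15$ from group-wise greedy selection. Wang \emph{et al.}~\cite{WMLF} extended this to lower and upper bounds. Addanki \emph{et al.}~\cite{AMMM} and Kurkure \emph{et al.}~\cite{KSWGS} studied scalable algorithms, with stronger guarantees in low-dimensional Euclidean space. Mahabadi and Trajanovski~\cite{MT} built group-wise coresets for other diversity measures. To our knowledge, $\frac15$ is the best ratio known for a polynomial-size universal coreset in general metrics, and no superpolynomial lower bound has been published at any ratio below $\frac12$.

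When the quotas are given, there has been recent progress. Mestre \emph{et al.}~\cite{MTW} used Haxell's technique for independent transversals to obtain the ratio $\frac14$ in $2^{O(k)}n^{O(1)}$ time. Ansari \emph{et al.}~\cite{AABMZ} obtained $\frac14$ for any constant number of groups, and Mahabadi \emph{et al.}~\cite{MNS} obtained $\frac16$ in $f(C)n^{O(1)}$ time. These algorithms search the full dataset with the quotas in hand, so they do not answer our question.

Coresets that serve all constraints at once have been studied for fair clustering~\cite{BFS,JK}, from which we borrow the word \emph{universal}. Those constructions estimate sums by sampling and do not apply to a max-min objective.

\subsection{Our Results}

Let $s_\alpha(C,k)$ be the worst-case size of a smallest universal $\alpha$-coreset. Table~\ref{tab:results} summarizes our bounds for $k=C$.

\begin{table}[t]
\centering
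\caption{Bounds on $s_\alpha(C,C)$. The first row follows from~\cite{MMM,WMLF}.}
\label{tab:results}
\begin{tabular}{llll}
\toprule
Ratio & Lower bound & Upper bound & Statements\\
\midrule
$0<\alpha\le1/5$ & $C^2$ & $C^2$ & \ref{fact:fifth}\\
$1/5<\alpha<1/4$ & $2^{2^{\Omega(\sqrt{\log C})}}$ & $2^{O(C^{6/7}\log^2C)}$ & \ref{thm:lower}, \ref{thm:subexp}\\
$1/4\le\alpha\le1/3$ & $2^{2^{\Omega(\sqrt{\log C})}}$ & $2^CC^2$ & \ref{thm:lower}, \ref{thm:unions}\\
$1/3<\alpha\le1/2$ & $3^{\lfloor C/3\rfloor}$ & $2^CC^2$ & \ref{thm:third}, \ref{thm:unions}\\
$1/2<\alpha\le1$ & $C\binom{2C-1}{C}$ & $C\binom{2C-1}{C}$ & \ref{fact:half}\\
\bottomrule
\end{tabular}
\end{table}

Our two main results form the second row. First, every ratio above $\frac15$ requires more than quasi-polynomial size (Theorem~\ref{thm:lower}). Thus, group-wise greedy selection attains the best ratio of any polynomial-size universal coreset, even one built with full access to the data and unlimited time. The proof encodes the codewords of an error-correcting code as solutions, none of which can be replaced by a mixture of the others.

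Second, every ratio below $\frac14$ can be achieved with subexponential size (Theorem~\ref{thm:subexp}). The proof replaces each item of a solution by a random item with a short description. Together, the two results show that the optimal size has intermediate growth on a whole interval of ratios.

We also determine when one of the two parameters can be isolated. Size $f(C)\cdot\mathrm{poly}(k)$ is possible exactly when $\alpha\le\frac12$ (Theorem~\ref{thm:unions} and Fact~\ref{fact:half}). Size $f(k)\cdot\mathrm{poly}(C)$ is possible exactly when $\alpha\le\frac15$, because larger ratios need $C^{k^{\Omega(1)}}$ items for large $C$ (Theorem~\ref{thm:fixedk}).

\section{Preliminaries}

In this section, we define universal coresets and settle the two extreme ranges of $\alpha$. Logarithms are to base $2$, and $\alpha\in(0,1]$ is a constant.

\paragraph{Fair Max-Min Diversification (FMMD).}
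Let $(V,d)$ be a finite metric space partitioned into groups $V_1,\dots,V_C$, and let $k\ge2$. For $I\subseteq[C]$, write $V_I=\bigcup_{c\in I}V_c$. Let $div(S)$ be the smallest distance between distinct items of $S$. Given nonnegative integer vectors $l$ and $h$, a set $S$ is \emph{feasible} if $|S|=k$ and $l_c\le|S\cap V_c|\le h_c$ for all $c$. For $U\subseteq V$, let $\OPT_{l,h}[U]$ be the largest diversity of a feasible subset of $U$, or $0$ if there is none.

\paragraph{Universal Coresets.}
A set $U\subseteq V$ is a \emph{universal $\alpha$-coreset} if
\[
\OPT_{l,h}[U]\ge\alpha\cdot\OPT_{l,h}[V]\qquad\text{for all } l,h.
\]
We let $s_\alpha(C,k)$ be the least $s$ such that every dataset with at most $C$ groups has one of size at most $s$. The \emph{profile} of a $k$-set $S$ is the vector $(|S\cap V_c|)_{c\in[C]}$. Feasibility depends only on the profile, so it suffices to approximate the optimum of each profile. There are at most $\binom{k+C-1}{k}$ profiles.

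\paragraph{The Extreme Ranges.}
The first fact restates the argument of~\cite{MMM,WMLF}.

\begin{fact}\label{fact:fifth}
If $\alpha\le\frac15$, then $s_\alpha(C,k)=Ck$.
\end{fact}
\begin{proof}
The lower bound holds because a profile may use a single group. For the upper bound, let $U_c$ consist of the first $\min\{k,|V_c|\}$ greedy items of $V_c$, and consider a $k$-set $S$ with $div(S)=5r$. For each $c$, either every item of $V_c$ is at distance less than $2r$ from $U_c$, or $U_c$ has $k$ items at pairwise distances at least $2r$. In groups of the first kind, move each item of $S$ to its nearest item of $U_c$. The images are more than $r$ apart. Then fill the other groups one item at a time. Each of the fewer than $k$ items already chosen is at distance less than $r$ from at most one item of such a $U_c$, so a choice is always available.
\end{proof}

\begin{fact}\label{fact:half}
If $\alpha>\frac12$, then $s_\alpha(C,k)=k\binom{k+C-1}{k}$.
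\end{fact}
\begin{proof}
Keeping an optimal solution for each profile gives the upper bound. Conversely, give each profile its own $k$ items at pairwise distance $2$, and set all other distances to $1$. Then every item is needed.
\end{proof}

\section{Constructions}

In this section, we give two constructions that beat $\frac15$. The first is suited to a small number of groups (Section~\ref{sec:unions}). The second is subexponential when $k$ and $C$ are comparable (Section~\ref{sec:subexp}).

\subsection{A Coreset Based on Unions of Groups}\label{sec:unions}

The first construction selects items from every union of groups. Its analysis is a direct application of Hall's theorem for hypergraphs.

\begin{theorem}[Aharoni and Haxell~\cite{AH}]\label{thm:AH}
Let $H_1,\dots,H_k$ be finite families of nonempty finite sets. Suppose that, for every nonempty $J\subseteq[k]$, the family $H_J=\bigcup_{j\in J}H_j$ contains pairwise disjoint sets that cannot all be met by fewer than $|J|$ members of $H_J$. Then there are pairwise disjoint sets $e_j\in H_j$, $j\in[k]$.
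\end{theorem}

\begin{theorem}\label{thm:unions}
We have $s_{1/2}(C,k)\le2^Ck^2$. Moreover, a universal $\frac14$-coreset of size at most $2^Ck$ can be computed in $O(2^Ckn)$ time.
\end{theorem}
\begin{proof}
Let $S=\{x_1,\dots,x_k\}$, $U\subseteq V$, and $r>0$. Suppose that, for every $I\subseteq[C]$, the set $U\cap V_I$ has $|S\cap V_I|$ items at pairwise distances at least $2r$. We claim that $U$ contains a set with the profile of $S$ and diversity at least $r$.

For $u\in U$, let $e(u)=\{\{u,v\}:v\in U,\ d(u,v)<r\}$. Then $e(u)$ meets $e(v)$ exactly when $d(u,v)<r$. Let $H_j$ consist of the sets $e(u)$ with $u$ in the group of $x_j$. By assumption, $H_J$ contains the sets of $|J|$ items at pairwise distances at least $2r$. These sets are disjoint, and each $e(u)$ meets at most one of them. Theorem~\ref{thm:AH} proves the claim.

For the first statement, keep a most diverse $j$-subset of $V_I$ for every $I$ and every $1\le j\le\min\{k,|V_I|\}$, taking any item when $j=1$. The claim applies with $r=div(S)/2$. For the second, keep the first $\min\{k,|V_I|\}$ greedy items of every $V_I$. Each prefix is a $\frac12$-approximation for its own size~\cite{RRT}, so the claim applies with $r=div(S)/4$.
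\end{proof}

\subsection{A Subexponential Coreset}\label{sec:subexp}

The construction above treats all $2^C$ sets of groups separately. To avoid this, we describe each replacement item by a few of its features. Such an item cannot be guaranteed to avoid all the other replacements. We will arrange, however, that a conflict between two replacements typically needs a separate bad choice by each of them.

Let $K=\max\{C,k\}$, which we may assume to be large, and set
\[
b=\lceil K^{6/7}\log K\rceil,\qquad \Delta=\frac{\sqrt b}{20},\qquad
\theta=\frac{b}{200K},\qquad \theta'=\frac1{100K}.
\]
Then $b\le K$ and $\theta'\le\theta\le\frac1{200}$. Fix one optimal solution for each realizable profile and discard all other items, so that $|V|\le k4^K$.

For a radius $r>0$, write $N(u)=\{v\in V:d(u,v)<r\}$ and $N(A)=\bigcup_{a\in A}N(a)$. A \emph{target} is one of the fixed solutions that has diversity at least $4r$. A set \emph{serves} a target if it contains a set of the same profile and diversity at least $r$.

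List each target as $x_1,\dots,x_k$ in nondecreasing order of group. If $x_j\in V_c$, we say that slot $j$ has \emph{type} $\tau_j=(j,c)$. Cut $[k]$ into at most $b$ intervals of length at most $\lceil k/b\rceil$. The \emph{signature} of a target records the group of the last slot of each interval. There are at most $C^b$ signatures. The group of any slot lies between two consecutive recorded groups, with group $1$ as the initial one. Hence the targets with a given signature use only
\[
m\le\lceil k/b\rceil\, C+k=O(K^2/b)
\]
types. The next lemma covers the crowded parts of the data by a few balls, whose centers we call \emph{anchors}.

\begin{lemma}\label{lem:anchors}
Let $\cT$ be a nonempty family of targets with a common signature, and let $\eta\in[\theta',1]$. There are a set $A\subseteq V$ of size $O(m\eta^{-1}\log K)$, a set of \emph{live} types, and for each live type $\tau=(j,c)$ a probability distribution $\mu_\tau$ on $K^{O(1)}$ items of $V_c$, such that:
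\begin{enumerate}
\item[(i)] $\sum_{\tau\text{ live}}\mu_\tau(N(u))\le\eta$ for every $u\in V$;
\item[(ii)] in at least $\frac34$ of the targets in $\cT$, every slot $j$ with $x_j\notin N(A)$ has a live type.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\tau=(j,c)$ and $Y\subseteq V$, let $p_\tau(Y)$ be the fraction of targets with $x_j\in Y\cap V_c$. Start with $A=\emptyset$ and maintain $Z=V\setminus N(A)$. Call $\tau$ live while $p_\tau(Z)\ge\frac1{4m}$, and let $\mu_\tau(Y)=p_\tau(Y\cap Z)/p_\tau(Z)$. As long as some $u$ has $\sum_{\tau\text{ live}}\mu_\tau(N(u))>\eta/2$, add $u$ to $A$.

Such a step multiplies $p_\tau(Z)$ by $1-\mu_\tau(N(u))$. Therefore the values $\mu_\tau(N(u))$, summed over all steps at which $\tau$ is live, total at most $\ln(4m)+1$. The number of steps is thus at most $2m(\ln(4m)+1)/\eta$. At termination, (ii) follows from a union bound over the types that are not live.

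Finally, replace each $\mu_\tau$ by the empirical distribution of $O(m^2\eta^{-2}K)$ samples. By Hoeffding's inequality and $|V|\le k4^K$, the samples can be chosen to change every $\mu_\tau(N(u))$ by at most $\eta/(2m)$. This gives (i).
\end{proof}

\paragraph{Construction Description.}
Given $\cT$, apply Lemma~\ref{lem:anchors} with $\eta=\theta$ to obtain $A$ and $(\mu_\tau)$. Apply it again with $\eta=\theta'$ to obtain $A'$ and $(\mu'_\tau)$. Let
\[
F(u)=\{a\in A:d(u,a)<2r\}.
\]
The \emph{features} of an item $u$ are:
\begin{itemize}
\item its group and the number $|F(u)|$;
\item for each $a\in A\cup A'$, the value $\min\{2,\lfloor d(u,a)/r\rfloor\}$;
\item for each distribution $\mu_\tau$, the value $\lfloor\mu_\tau(N(u))/\theta'\rfloor$.
\end{itemize}
For every set of at most $2b+3$ features and every combination of their values that occurs in $V$, keep one item with these values. Also keep the supports of all $\mu_\tau$ and $\mu'_\tau$. Call the resulting set $U(\cT)$. There are $K^{O(1)}$ features, each with $K^{O(1)}$ values, so $|U(\cT)|\le K^{O(b)}$.

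\paragraph{Theoretical Analysis.}
We use the following form of the local lemma~\cite{MR}. Suppose that each of finitely many events has probability at most $\frac18$ and is mutually independent of all the others outside a family whose probabilities sum to at most $\frac14$. Then, with positive probability, none of the events occurs.

\begin{lemma}\label{lem:serve}
The set $U(\cT)$ serves at least half of the targets in $\cT$.
\end{lemma}
\begin{proof}
At least half of the targets satisfy (ii) for both applications of Lemma~\ref{lem:anchors}. Fix such a target $x_1,\dots,x_k$. We will draw a replacement $y_j$ from the group of $x_j$, independently for each slot.

\underline{Step 1: Classifying the slots.}
Call $j$ \emph{free} if $x_j\notin N(A')$. A slot $j$ that is not free is
\begin{itemize}
\item \emph{regular} if $x_j\in N(A)$ and $|F(x_j)|\le\Delta$;
\item \emph{loose} if $x_j\notin N(A)$ and $\sum_{i=1}^k\mu_{\tau_j}(N(x_i))\le\frac1{100}$;
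\item \emph{exceptional} otherwise.
\end{itemize}
The sets $F(x_j)$ are disjoint because the target has diversity at least $4r$. Distinct slots have distinct types, so (i) shows that the sums in the second condition total at most $k\theta$. The number of exceptional slots is therefore at most
\[
\frac{|A|}{\Delta}+100k\theta\le O\Big(\frac{K^3\log K}{b^{5/2}}\Big)+\frac b2\le b .
\]
Call the regular and exceptional slots \emph{anchored}. For each of them fix an anchor $a_j$ with $d(x_j,a_j)<r$, taken from $A$ if $j$ is regular and from $A'$ otherwise. Note that $d(x_i,a_j)>3r$ for $i\ne j$. In particular, the anchors $a_j$ are distinct.

\underline{Step 2: Choosing the distributions.}
Draw $y_j$ from $\mu'_{\tau_j}$ if $j$ is free, and from $\mu_{\tau_j}$ if $j$ is loose. For an anchored slot $j$, let $U_j$ be the set of items of $U(\cT)$ that agree with $x_j$ in group, in $|F(\cdot)|$, in the feature of $a_j$, and in the features of $a_i$ for all exceptional $i$. These are at most $b+3$ features. On $U_j$, define the \emph{penalties}
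\begin{align*}
\phi_\tau(u)&=\theta^{-1}\max\{0,\ \mu_\tau(N(u))-\mu_\tau(N(x_j))-\theta'\}
&&\text{for each }\mu_\tau,\\
\phi_a(u)&=\Delta^{-1}\,\mathbf 1[a\in F(u)]
&&\text{for each }a\in A\setminus F(x_j),
\end{align*}
where the second kind is used only if $j$ is regular. At any $u\in U_j$, the penalties of each kind sum to at most $1$. Each penalty vanishes when $u$ agrees with $x_j$ in the corresponding feature.

Consider any probability weighting of the penalties. By the construction of $U(\cT)$, some $u\in U_j$ makes the $b$ heaviest penalties vanish. Every other penalty has weight at most $1/b$, so the weighted penalty of $u$ is at most $2/b$. By the minimax theorem, there is a distribution on $U_j$ under which every penalty has expectation at most $2/b$. Draw $y_j$ from it. Since $2\theta/b=\theta'$, we obtain
\begin{align}
\mathbb E\,\mu_\tau(N(y_j))&\le\mu_\tau(N(x_j))+2\theta' &&\text{if $j$ is anchored},\label{eq:load}\\
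\Pr[a\in F(y_j)]&\le2\Delta/b &&\text{if $j$ is regular and $a\in A\setminus F(x_j)$}.\label{eq:spread}
\end{align}

\underline{Step 3: Bounding the conflicts.}
Let $q_{ij}=\Pr[d(y_i,y_j)<r]$. We show that $\sum_{i\ne j}q_{ij}\le\frac18$ for every $j$. If $j$ is free, each term is at most $\theta'$ by (i), and we are done. Otherwise, (i) shows that the free slots $i$ contribute at most $\theta'$ in total, and the loose slots at most $\theta$. It remains to consider the anchored slots $i$.

If $j$ is loose, then by \eqref{eq:load} they contribute at most $\frac1{100}+2k\theta'\le\frac3{100}$.

If $i$ and $j$ are both anchored and one of them, say $i$, is exceptional, then $d(y_i,a_i)<r$ and $d(y_j,a_i)\ge2r$. Hence $q_{ij}=0$.

If both are regular, then $d(y_i,y_j)<r$ implies both $a_j\in F(y_i)$ and $a_i\in F(y_j)$. These two events are independent. By \eqref{eq:spread} and $|F(y_j)|\le\Delta$, the regular slots $i$ contribute at most
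\[
\frac{2\Delta}{b}\sum_{i\text{ regular}}\Pr[a_i\in F(y_j)]\le\frac{2\Delta^2}{b}=\frac1{200}.
\]

In all cases the total is below $\frac18$. The event $d(y_i,y_j)<r$ is mutually independent of the events that involve neither $i$ nor $j$. By the local lemma, some outcome has all pairwise distances at least $r$.
\end{proof}

\begin{theorem}\label{thm:subexp}
If $\alpha<\frac14$, then $s_\alpha(C,k)\le2^{O(K^{6/7}\log^2K)}$, where $K=\max\{C,k\}$.
\end{theorem}
\begin{proof}
Fix $r$ and a signature. Apply Lemma~\ref{lem:serve} repeatedly to the targets not yet served. There are at most $4^K$ targets, so $2K+1$ rounds suffice. Taking the union over all signatures, $K^{O(b)}$ items serve every target at radius $r$.

It remains to choose few radii. By Fact~\ref{fact:fifth}, the optimum $\OPT$ of each profile lies in $[\delta,5\delta]$ for one of the at most $K^4$ distances $\delta$ within a fixed universal $\frac15$-coreset. Use all radii $r=\frac\delta4(4\alpha)^{-i}\le\frac{5\delta}4$ with $i=0,1,\dots$. There are $O(K^4)$ of them, and for each profile one satisfies $\alpha\cdot\OPT\le r\le\OPT/4$. The union of the corresponding sets is a universal $\alpha$-coreset of size $K^{O(b)}$.
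\end{proof}

\section{Lower Bounds}

In this section, we first reduce lower bounds to a graph construction. We then build the graphs that rule out ratios above $\frac15$.

\subsection{Setup}

Consider a finite set $\Pi$ of \emph{positions}, a finite set $\cW$ of \emph{words}, a function $X_v$ on $\cW$ for each $v\in\Pi$, and a graph $G$ on the items $\Pi\times\cW$. The group of the item $(v,w)$ is the pair $(v,X_v(w))$. We call this a \emph{$D$-obstruction} if the following hold.
\begin{enumerate}
\item[(O1)] For every word $w$, the items $(v,w)$, $v\in\Pi$, are at pairwise distances at least $D$ in $G$.
\item[(O2)] Let $w^*$ be a word, and for every $v\in\Pi$ let $w_v\ne w^*$ be a word with $X_v(w_v)=X_v(w^*)$. Then two of the items $(v,w_v)$ are adjacent.
\end{enumerate}

\begin{lemma}\label{lem:obstruction}
If there is a $D$-obstruction with at most $C$ groups and at most $k$ positions, then $s_\alpha(C,k)\ge|\cW|$ for every $\alpha>1/D$.
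\end{lemma}
\begin{proof}
Add $k-|\Pi|$ isolated items to arbitrary groups, and use the distance in $G$ truncated at $D$. The items of a word $w^*$ together with the added items form a $k$-set of diversity $D$. Any set with the same profile contains an original item from each group $(v,X_v(w^*))$. By (O2), it either contains an item of $w^*$ or has diversity $1$. A universal $\alpha$-coreset therefore contains an item of every word.
\end{proof}

For $D=3$, a linear order on the words is enough.

\begin{theorem}\label{thm:third}
If $\alpha>\frac13$, $C\ge6$, and $k\ge C/3$, then $s_\alpha(C,k)\ge3^{\lfloor C/3\rfloor}$.
\end{theorem}
\begin{proof}
Let $\Pi$ be the integers modulo $\lfloor C/3\rfloor$, let $\cW=\{1,2,3\}^\Pi$ with any linear order, and let $X_v(w)=w(v)$. Join $(v,w)$ to $(v+1,w')$ whenever $w<w'$. No two items of one word are adjacent, and an item of another word is adjacent to exactly one of them. This gives (O1) with $D=3$. If the items in (O2) were independent, then $w_v\ge w_{v+1}$ would hold around the whole cycle. All $w_v$ would then be one word, which agrees with $w^*$ in every coordinate, a contradiction.
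\end{proof}

\subsection{Beyond One Fifth}\label{sec:template}

For $D=5$, the graph must have enough edges to spoil every mixture of words, but no path of length four or less between two items of one word. To exclude such paths, we store a table in each word. The first edge of a short path will change a table entry that the remaining edges must preserve. We start with a standard hashing and interpolation argument.

\begin{lemma}\label{lem:isolate}
Let $L$ be a set of $t^2$ labels with $t\ge2$, let $\F$ be a field, and let $Q$ be an integer with $9\le Q\le|\F|$. Put $g=\lfloor16\log t/\log Q\rfloor+1$. There are vectors $\xi_\ell\in\F^{4g}$, $\ell\in L$, and a set $\cP$ of at most $gQ^4$ linear functionals with the following property. Whenever $\ell_1\notin\{\ell_2,\ell_3,\ell_4\}$, some $P\in\cP$ is $1$ on $\xi_{\ell_1}$ and $0$ on $\xi_{\ell_2},\xi_{\ell_3},\xi_{\ell_4}$.
\end{lemma}
\begin{proof}
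Fix $Y\subseteq\F$ of size $Q$ and choose maps $\psi_1,\dots,\psi_g:L\to Y$ independently at random. For a given quadruple, the probability that $\psi_i(\ell_1)\in\{\psi_i(\ell_2),\psi_i(\ell_3),\psi_i(\ell_4)\}$ for every $i$ is at most $(3/Q)^g\le Q^{-g/2}<t^{-8}$. So we can fix maps for which this happens to no quadruple. Let $\xi_\ell$ be the concatenation of the blocks $(1,\psi_i(\ell),\psi_i(\ell)^2,\psi_i(\ell)^3)$. For each $i$ and all $y_1,\dots,y_4\in Y$ with $y_1\notin\{y_2,y_3,y_4\}$, put into $\cP$ the functional that applies the coefficients of the cubic $\prod_{j=2}^4\frac{y-y_j}{y_1-y_j}$ to block $i$.
\end{proof}

\paragraph{The Positions.}
Let $\F=\F_{2^\rho}$ and fix distinct nonzero elements $\sigma_i\in\F$, $i\in\mathbb Z_t$. Apply Lemma~\ref{lem:isolate} with $L=\mathbb Z_t\times\mathbb Z_t$. Let $\Gamma$ be the bipartite graph on
\[
\Pi=\{\mathrm{left},\mathrm{right}\}\times\mathbb Z_t\times\F^{4g}
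\]
that joins $(\mathrm{left},a,z)$ to $(\mathrm{right},a',z+\sigma_{a+a'}\,\xi_{(a,a')})$ for all $a,a',z$. This edge has \emph{label} $(a,a')$ and \emph{index} $a+a'$. The graph is $t$-regular, and the edges at any position have distinct labels and distinct indices.

For a position $v$ with last coordinate $z$, write $P(v)=P(z)$. Consider an edge $uv$ with label $\ell$ and index $i$. A functional $P\in\cP$ is \emph{frozen} on it if $P(\xi_\ell)=0$, in which case $P(v)=P(u)$. It is \emph{active} if $P(\xi_\ell)=1$, in which case $P(v)=P(u)+\sigma_i$. Every edge has an active functional.

\paragraph{The Groups and Conflicts.}
Each word $w$ will have a \emph{table} $T_w$, which is a function on $\F$. We set
\[
X_v(w)=\big(T_w(P(v))\big)_{P\in\cP}.
\]
Two words are \emph{opposed} on an edge $uv$ if their tables agree at $P(u)=P(v)$ for every frozen $P$, and disagree at both $P(u)$ and $P(v)$ for every active $P$. For each edge $e=uv$, with $u$ on the left, we will choose a relation $R_e\subseteq\cW\times\cW$ and join $(u,w)$ to $(v,w')$ in $G$ exactly when $(w,w')\in R_e$. We require:
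\begin{enumerate}
\item[(R1)] every pair in $R_e$ is opposed on $e$;
\item[(R2)] there are no words $w,w_1,w_2$ with $(w,w_1),(w_2,w_1),(w_2,w)\in R_e$.
\end{enumerate}

\begin{lemma}\label{lem:separate}
Conditions \textup{(R1)} and \textup{(R2)} imply \textup{(O1)} with $D=5$.
\end{lemma}
\begin{proof}
Suppose that $(v_0,w_0),\dots,(v_j,w_j)$ is a path in $G$ with $1\le j\le4$, $w_0=w_j=w$, and $v_0\ne v_j$. Let $\ell_1,\dots,\ell_j$ be the labels along the walk $v_0,\dots,v_j$ in $\Gamma$.

We first show that $\ell_1$ occurs again. Otherwise, Lemma~\ref{lem:isolate} gives a functional $P$ that is active on the first edge and frozen on the others. Then $P(v_1)=\dots=P(v_j)$, and by (R1) the tables of $w_1,\dots,w_j$ all agree at this point. But the tables of $w_0$ and $w_1$ disagree there, which contradicts $w_0=w_j$. By symmetry, $\ell_j$ also occurs more than once. In particular, $j\ge2$.

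Two observations finish the proof. If $\ell_i=\ell_{i+1}$, the walk retraces an edge, so $v_{i-1}=v_{i+1}$. If $\ell_i=\ell_{i+2}$, then also $\ell_{i+1}=\ell_i$, because the middle edge shares one end with each of the other two.

\underline{Case $j=2$.} Here $\ell_1=\ell_2$, so $v_0=v_2$, a contradiction.

\underline{Case $j=3$.} All three labels are equal, so the walk traverses one edge $e$ three times. Reversing the path if necessary, assume that $v_0$ is on the left. Then $(w,w_1),(w_2,w_1),(w_2,w)\in R_e$, contradicting (R2).

\underline{Case $j=4$.} If $\ell_1=\ell_4$, then $v_1$ and $v_3$ have the same $\mathbb Z_t$-coordinate, so $\ell_2=\ell_3$. Hence $v_1=v_3$, and then $v_0=v_4$. If $\ell_1\ne\ell_4$, the observations give $\ell_1=\ell_2$ and $\ell_3=\ell_4$, so again $v_0=v_4$. Both contradict $v_0\ne v_j$.
\end{proof}

\begin{theorem}\label{thm:lower}
If $\alpha>\frac15$, then $s_\alpha(C,k)\ge2^{2^{\Omega(\sqrt{\log\min\{C,k\}})}}$.
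\end{theorem}
\begin{proof}
Take $\rho$ large, $t=2^\rho-1$, and $Q=9$, so that $g$ and $|\cP|$ are $O(\rho)$. Let
\[
\kappa=\Big\lfloor\frac{t}{20\max\{\rho,|\cP|\}}\Big\rfloor .
\]
The words are the polynomials over $\F$ of degree less than $\kappa$, and $T_w$ is the evaluation table of $w$. Then $\log|\cW|=\rho\kappa$, which is $\Omega(t)$ and at most $t/20$. There are $|\Pi|=2t\cdot2^{4g\rho}$ positions and at most $|\Pi|\cdot2^{\rho|\cP|}$ groups. Both numbers are $2^{O(\rho^2)}$.

Choose independent uniform bits $\beta(e,w)$ for all edges $e$ and words $w$. Let $R_e$ consist of the pairs $(w,w')$ that are opposed on $e$ and have $\beta(e,w)=0$ and $\beta(e,w')=1$. Condition (R1) holds by definition. Condition (R2) holds because no word is both a first and a second entry of pairs in $R_e$.

To obtain (O2), fix $w^*$ and words $w_v$ as in that condition. Say that a position $v$ \emph{excuses} an incident edge $uv$ if $w_v$ and $w^*$ agree at $P(u)$ for some $P$ active on it. These two polynomials agree at fewer than $\kappa$ points. Since $P(u)=P(v)+\sigma_i$, a functional and an agreement point determine the index $i$, and hence the edge. So $v$ excuses at most $|\cP|\kappa\le t/20$ edges. Of the $|\Pi|t/2$ edges of $\Gamma$, at least $|\Pi|t/4$ are therefore excused by neither end.

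Let $uv$ be such an edge. For every $P$, the word $w_u$ agrees with $w^*$ at $P(u)$, and $w_v$ agrees with $w^*$ at $P(v)$. For frozen $P$, this shows that $w_u$ and $w_v$ agree at $P(u)=P(v)$. For active $P$, they disagree at both points because the edge is not excused. Thus $w_u$ and $w_v$ are opposed, and in particular distinct. The items $(u,w_u)$ and $(v,w_v)$ are then adjacent with probability $\frac14$, independently over these edges.

There are at most $|\cW|^{|\Pi|+1}\le2^{|\Pi|t/10}$ choices of $w^*$ and $(w_v)$. Hence (O2) fails with probability at most
\[
2^{|\Pi|t/10}\,(3/4)^{|\Pi|t/4}<1,
\]
because $\frac14\log\frac43>\frac1{10}$. By Lemma~\ref{lem:separate}, some choice of the bits gives a $5$-obstruction with $2^{\Omega(2^\rho)}$ words. Take $\rho$ to be a sufficiently small constant times $\sqrt{\log\min\{C,k\}}$, rounded down, and apply Lemma~\ref{lem:obstruction}.
\end{proof}

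The hard constraints need not exclude any group. If the obstruction has $C_0$ groups, we may add exactly $M$ isolated items to each of them in the proof of Lemma~\ref{lem:obstruction}, with $k=MC_0+|\Pi|$. All the quotas used are then $M$ or $M+1$. So the lower bound already applies to equal representation when only the rounding is unknown.

Theorem~\ref{thm:lower} leaves room for a bound such as $2^k\cdot\mathrm{poly}(C)$. A different choice of tables excludes this as well. The proof is in Appendix~\ref{app:fixedk}.

\begin{theorem}\label{thm:fixedk}
There is a constant $\delta>0$ such that $s_\alpha(C,k)\ge C^{k^\delta}$ for all $\alpha>\frac15$, all sufficiently large $k$, and all $C\ge2^k$.
\end{theorem}

\section{Conclusion}

We studied the size of a coreset that serves all fairness constraints of FMMD at once. Polynomial size ends exactly at the ratio $\frac15$ of group-wise greedy selection. Just above this ratio, the optimal size for $k=C$ is more than quasi-polynomial but less than exponential.

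Several questions remain open. We have not determined the growth rate within $(\frac15,\frac14)$, or the point of $[\frac14,\frac13]$ at which it becomes exponential. In addition, the coreset of Theorem~\ref{thm:subexp} is built from optimal solutions for all profiles, so it bounds size and not running time. It would be interesting to construct it in subexponential time.

\appendix

\section{Proof of Theorem~\ref{thm:fixedk}}\label{app:fixedk}

We use the framework of Section~\ref{sec:template}. The tables come from the two-server private information retrieval scheme of Beimel \emph{et al.}~\cite{BIM}, in the finite-difference form of Henzinger and Ragavan~\cite{HR}. We prove the identity that we need.

\paragraph{Parameters.}
Let $\omega$ be a large odd integer, $\rho=64\omega$, and $t=64^\omega\le\binom\rho\omega$. Identify the additive group of $\F$ with $\{0,1\}^\rho$, and let the $\sigma_i$ be distinct vectors of weight $\omega$, also viewed as subsets of $[\rho]$. Take $Q=\lceil t^{1/32}\rceil$. Then $g\le513$, $|\cP|=O(t^{1/8})$, and $|\Pi|\le t^\gamma$ for an absolute constant $\gamma\ge1$.

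Let $p\ge|\Pi|$ be a prime. The words are the codewords of a Reed--Solomon code of length $t$ and dimension $t/2$ over $\F_p$. There are $p^{t/2}$ of them, and any two agree in fewer than $t/2$ coordinates. Let $\Sigma=\{(y,y^2):y\in\F_p\}$ and $\hat w(i)=(w(i),w(i)^2)\in\Sigma$. Since $p$ is odd, the sum of two elements of $\Sigma$ determines them up to order.

\paragraph{Tables.}
For $x\in\{0,1\}^\rho$, let
\[
f_w(x)=\sum_{i\in\mathbb Z_t}\hat w(i)\prod_{j\in\sigma_i}x_j\ \in\F_p^2 .
\]
The entry $T_w(x)$ lists the values of $f_w$ at all points at Hamming distance less than $\omega/2$ from $x$. The number of these points is
\[
M=\sum_{j<\omega/2}\binom\rho j\le(128e)^{\omega/2}\le t^{3/4}.
\]

Consider the subcube of points $y$ that agree with $x$ outside $\sigma_i$. The sum of $(-1)^{\omega-|y\cap\sigma_i|}f_w(y)$ over this subcube equals $\hat w(i)$, since every other monomial omits a variable of $\sigma_i$ and cancels. As $\omega$ is odd, each point of the subcube is at distance less than $\omega/2$ from exactly one of $x$ and $x+\sigma_i$. Let $\lambda_{i,x}(T_w(x))$ be the part of the sum over the points nearer to $x$. Then
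\begin{equation}\label{eq:decode}
\lambda_{i,x}(T_w(x))+\lambda_{i,x+\sigma_i}(T_w(x+\sigma_i))=\hat w(i).
\end{equation}

\paragraph{Conflicts.}
For an edge $e=uv$ with $u$ on the left and index $i$, and for an active functional $P$, define
\[
\Lambda_P(w,w')=\lambda_{i,P(u)}\big(T_w(P(u))\big)+\lambda_{i,P(v)}\big(T_{w'}(P(v))\big).
\]
By \eqref{eq:decode}, $\Lambda_P(w,w)=\hat w(i)$. Put $(w,w')$ in $R_e$ if the two tables agree at $P(u)$ for every frozen $P$, and $\Lambda_P(w,w')\in\Sigma\setminus\{\hat w(i),\hat w'(i)\}$ for every active $P$.

If the tables of such a pair agreed at $P(v)$ or at $P(u)$ for an active $P$, then $\Lambda_P(w,w')$ would equal $\hat w(i)$ or $\hat w'(i)$, respectively. This proves (R1).

Suppose that $w,w_1,w_2$ violate (R2), and take an active $P$. By the definition of $\Lambda_P$,
\[
\Lambda_P(w,w_1)+\Lambda_P(w_2,w)=\Lambda_P(w,w)+\Lambda_P(w_2,w_1).
\]
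All four terms lie in $\Sigma$. Hence one of the terms on the left equals $\Lambda_P(w,w)=\hat w(i)$, which the definition of $R_e$ forbids. This proves (R2).

For (O2), let $w^*$ and $(w_v)$ be given. On an edge $e=uv$ with index $i$, the tables of $w_u$ and $w_v$ agree at $P(u)$ for every frozen $P$, and $\Lambda_P(w_u,w_v)=\hat w^*(i)$ for every active $P$. So $(w_u,w_v)\in R_e$ unless $w_u(i)=w^*(i)$ or $w_v(i)=w^*(i)$. Each position accounts for fewer than $t/2$ such exceptions, while $\Gamma$ has $|\Pi|t/2$ edges. Some edge therefore gives a conflict. With Lemma~\ref{lem:separate}, we have a $5$-obstruction.

\paragraph{Size.}
The number of groups is at most $|\Pi|\,p^{2M|\cP|}\le p^E$, where $E=2M|\cP|+1=O(t^{7/8})$. Given a large $k$, choose the largest odd $\omega$ with $t^\gamma\le k$, so that $t=k^{\Omega(1)}$. For $C\ge2^k$, we have $C^{1/E}\ge2^{\Omega(k^{1/8})}\ge2k$. By Bertrand's postulate, there is a prime $p$ with $\frac12C^{1/E}\le p\le C^{1/E}$. It satisfies $p\ge k\ge|\Pi|$ and $p\ge C^{1/(2E)}$. Lemma~\ref{lem:obstruction} now gives
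\[
s_\alpha(C,k)\ge p^{t/2}\ge C^{t/(4E)}=C^{\Omega(t^{1/8})}\ge C^{k^\delta}
\]
for a suitable constant $\delta>0$. \qed

\end{document}
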